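\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\vec{a}}
\newcommand{\xx}{\vec{x}}
\newcommand{\uu}{\vec{u}}
\newcommand{\ww}{\vec{w}}
\newcommand{\trace}{\operatorname{trace}}

\begin{document}

\title{A direct proof of the equivalence between\\
Bayes $A$-optimal designs and the squared Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sagnol and Pauwels discovered that Bayes $A$-optimal designs can be read off
the solutions of a least squares problem with a squared group lasso penalty.
Their proof, and the simplified one of Sagnol and Pronzato, go through a third
optimization problem, which is solved in each of its two variables. We give a
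shorter proof that compares the two objectives directly, using only the
definition of the information matrix, the Cauchy--Schwarz inequality and
$2st\leq s^2+t^2$. It needs no auxiliary problem, Gauss--Markov theorem,
Woodbury identity or optimality condition, and zero weights require no special
treatment. The cases of equality give the bijection between the two solution
sets.
\end{abstract}

\section{Introduction}

The subject of this note is the Bayes $A_K$-optimal design problem
\begin{equation}\label{design}
 \underset{\ww\in\Delta}{\textbf{minimize}}\quad
 \phi(\ww):=\trace K^TM(\ww)^{-1}K,
 \qquad
 M(\ww):=\Sigma^{-1}+\frac{1}{\sigma_N^2}\sum_{i=1}^m w_i\va_i\va_i^T .
\end{equation}
Its data are vectors $\va_1,\ldots,\va_m\in\R^n$, a matrix
$K\in\R^{n\times r}$, a symmetric positive definite matrix $\Sigma$ and a
number $\sigma_N^2>0$. The \emph{design} $\ww$ ranges over the set $\Delta$ of
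nonnegative vectors of $\R^m$ whose entries sum to one. Suppose that a
parameter $\vec{\theta}$ has a Gaussian prior with covariance $\Sigma$, and
that a fraction $w_i$ of $N$ trials measure $\va_i^T\vec{\theta}$, with
independent Gaussian errors of variance $N\sigma_N^2$. Then $\phi(\ww)$ is the
total posterior variance of $K^T\vec{\theta}$. The statistical background, which
our proofs do not use, can be found in~\cite{Cha84,Puk93}.

Let $A=[\va_1,\ldots,\va_m]^T$, and write $\xx_1,\ldots,\xx_m$ for the columns
of a matrix $X\in\R^{r\times m}$. Sagnol and
Pauwels~\cite[Proposition~2.1]{SPa19} proved that Problem~\eqref{design} has the
same optimal value as
\begin{equation}\label{lasso}
 \underset{X\in\R^{r\times m}}{\textbf{minimize}}\quad
 F(X):=\|(XA-K^T)\Sigma^{1/2}\|_F^2+\sigma_N^2\,\Omega(X)^2,
\end{equation}
where $\Omega(X):=\sum_i\|\xx_i\|$ is the group lasso penalty~\cite{YL06}, and
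that the normalized column norms of a solution of~\eqref{lasso} form an optimal
design.

\medskip
We know of two proofs of this theorem. Both introduce the extended-valued
function
\begin{equation}\label{joint}
 v(X,\ww)=\|(XA-K^T)\Sigma^{1/2}\|_F^2
          +\sigma_N^2\sum_{i=1}^m\frac{\|\xx_i\|^2}{w_i}
\end{equation}
and establish that $\min_X v=\phi$ and $\min_{\ww}v=F$. In~\cite{SPa19}, the
first formula comes from the Gauss--Markov theorem and the second from the
Karush--Kuhn--Tucker (KKT) conditions. Sagnol and
Pronzato~\cite[Theorem~3.1]{SPr23} gave a simplified proof for $r=1$, extended
to general $r$ in their Appendix~A. They set aside the coordinates with $w_i=0$,
solve a least squares problem in the others, transform its solution with the
Sherman--Morrison--Woodbury identity, and substitute the result into $v$. They
also sharpened the statement, by constructing a solution of~\eqref{lasso} from
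an optimal design and by determining when $X=0$ is a solution.

The same pattern of two partial minimizations is standard in multiple kernel
learning~\cite{BJMO12,MP05}. Steffens, Pesavento and
Pfetsch~\cite[Theorem~1]{SPP16} use it too, with a factorization of $X$ and the
matrix inversion lemma, to reformulate the ordinary group lasso.

\paragraph{Contribution and Organization.}
Our contribution is a proof in which neither the function $v$ nor its partial
minimizations appear. The main step is to evaluate one scalar product, that of
$K^TM(\ww)^{-1}$ with $K^T=(K^T-XA)+XA$, and to bound the resulting terms by
sums of squares. We never divide by a weight, and all values of $r$ and $\Sigma$
are handled at once.

Section~\ref{sec:reformulation} contains the whole proof of the theorem
of~\cite{SPa19}, together with the converse from~\cite{SPr23}.
Section~\ref{sec:equality} is a complement. It examines the cases of equality,
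which settle the case $X=0$ and match the two solution sets.

\section{Problem Reformulation}\label{sec:reformulation}

\subsection{From a design to a matrix}\label{sec:forward}

Fix $\ww\in\Delta$. As $M(\ww)$ is positive definite, we may set
\[
 Y:=K^TM(\ww)^{-1},\qquad
 \uu_i:=\sigma_N^{-2}\,Y\va_i,\qquad
 X_{\ww}:=[w_1\uu_1,\ldots,w_m\uu_m].
\]
Inserting the definition of $M(\ww)$ into $K^T=YM(\ww)$ and into
$\phi(\ww)=\trace YM(\ww)Y^T$ gives
\begin{align}
 K^T&=Y\Sigma^{-1}+X_{\ww}A,\label{eq:K}\\
 \phi(\ww)&=\|Y\Sigma^{-1/2}\|_F^2+\sigma_N^2\sum_i w_i\|\uu_i\|^2.
 \label{eq:phi}
\end{align}
The square of a mean is at most the mean of the squares, so
\begin{equation}\label{ineq1}
 F(X_{\ww})=\|Y\Sigma^{-1/2}\|_F^2
   +\sigma_N^2\Big(\sum_i w_i\|\uu_i\|\Big)^2\ \leq\ \phi(\ww).
\end{equation}

\subsection{From a matrix to a design}\label{sec:backward}

Call $\ww\in\Delta$ a \emph{profile} of $X$ if $\|\xx_i\|=w_i\,\Omega(X)$ for
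all $i$. A nonzero matrix has exactly one profile, and every design is a profile
of $X=0$.

Let $\ww$ be a profile of $X$, and define $Y$ and $\uu_i$ from $\ww$ as above.
Then
\begin{equation}\label{eq:column}
 2\,\uu_i^T\xx_i\ \leq\ 2\,w_i\|\uu_i\|\,\Omega(X)
 \ \leq\ w_i\big(\|\uu_i\|^2+\Omega(X)^2\big).
\end{equation}
With the scalar product $\langle P,Q\rangle=\trace PQ^T$, we have
$\phi(\ww)=\langle Y,K^T\rangle$. Put $R:=(K^T-XA)\Sigma^{1/2}$, so that
$K^T=R\Sigma^{-1/2}+\sum_i\xx_i\va_i^T$. It follows that
\begin{equation}\label{eq:main}
\begin{aligned}
 2\phi(\ww)
 &=2\langle Y\Sigma^{-1/2},R\rangle+\sigma_N^2\sum_i 2\,\uu_i^T\xx_i\\
 &\leq\|Y\Sigma^{-1/2}\|_F^2+\|R\|_F^2
     +\sigma_N^2\sum_i w_i\big(\|\uu_i\|^2+\Omega(X)^2\big)\\
 &=\phi(\ww)+F(X),
\end{aligned}
\end{equation}
where the last line uses~\eqref{eq:phi} and $\sum_iw_i=1$. Hence
$\phi(\ww)\leq F(X)$. Together with~\eqref{ineq1}, this yields the theorem.

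\begin{proposition}[\cite{SPa19,SPr23}]\label{prop:main}
Problems~\eqref{design} and~\eqref{lasso} have solutions and share the same
optimal value $\rho$. If $X^*$ solves~\eqref{lasso}, then every profile of $X^*$
is an optimal design; for $X^*\neq0$ this is the design
$w_i^*=\|\xx_i^*\|/\sum_j\|\xx_j^*\|$. Conversely, if $\bar{\ww}$ is an optimal
design, then $X_{\bar{\ww}}$ solves~\eqref{lasso}.
\end{proposition}

\begin{proof}
Let $\bar{\ww}$ be any minimizer of the continuous function $\phi$ on the
compact set $\Delta$. For every matrix $X$ and every profile $\ww$ of $X$,
\[
 F(X)\ \geq\ \phi(\ww)\ \geq\ \phi(\bar{\ww})\ \geq\ F(X_{\bar{\ww}}).
\]
So $X_{\bar{\ww}}$ minimizes $F$, and the four numbers coincide whenever $X$
minimizes~$F$.
\end{proof}

The same chain shows that $\phi(\ww)-\rho\leq F(X)-\rho$. Any bound on the
objective gap of an algorithm for~\eqref{lasso}, such as those
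in~\cite[Section~4.1]{SPa19}, therefore holds for the profiles of its iterates.

\bigskip
The objects used above are known. The matrix $X_{\ww}$ holds the coefficients
of the observations in the best linear unbiased estimator. For $r=1$ it is given
by~\cite[(3.3)]{SPr23}, and the identities~\eqref{eq:K} and~\eqref{eq:phi} occur
in the computation~\cite[(3.6)]{SPr23}. Without the prior term, they are familiar
from work on Elfving's theorem~\cite{Elf52}; see e.g.~\cite[(14) and
(18)]{Bar11}, and~\cite{ES91} for a Bayesian version of that theorem. The
inequality $\phi(\ww)\leq F(X)$ is recorded in~\cite[(3.8)]{SPr23}, as a
consequence of the two partial minimizations. Pairing a linear constraint with a
multiplier is the usual device of weak duality, which also underlies the
Gauss--Markov theorem. At an optimal design, $Y$ is up to normalization the dual
solution of~\cite[Theorem~3.2]{SPr23}. What we add is the direct
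estimate~\eqref{eq:column}--\eqref{eq:main}. The profile supplies the factor
$w_i$ needed to rebuild~\eqref{eq:phi}, and this makes the
function~\eqref{joint} unnecessary.

\section{Analysis of the equality cases}\label{sec:equality}

Throughout this section, $Y$ and $\uu_i$ are attached to the design $\ww$ as in
Section~\ref{sec:forward}.

\begin{lemma}[Equality cases]\label{lem:equality}
Let $\ww\in\Delta$.
\begin{itemize}
 \item[(a)] If $F(X_{\ww})=\phi(\ww)$, then $\ww$ is a profile of $X_{\ww}$.
 \item[(b)] If $\ww$ is a profile of $X$ and $F(X)=\phi(\ww)$, then
 $X=X_{\ww}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\Omega(X_{\ww})=\sum_iw_i\|\uu_i\|$, the gap in~\eqref{ineq1} equals
\[
 \sigma_N^2\sum_iw_i\big(\|\uu_i\|-\Omega(X_{\ww})\big)^2 .
\]
If it vanishes, then $\|w_i\uu_i\|=w_i\,\Omega(X_{\ww})$ for all $i$.

(b) Equality in~\eqref{eq:main} forces equality throughout~\eqref{eq:column}
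for all $i$, and so
\[
 \|\xx_i-w_i\uu_i\|^2
 =w_i\Big[w_i\big(\|\uu_i\|^2+\Omega(X)^2\big)-2\,\uu_i^T\xx_i\Big]=0.
 \qedhere
\]
\end{proof}

The next proposition describes the solution sets. For $r=1$, its two cases are
distinguished in~\cite[Theorem~3.1]{SPr23}, and the relations showing that the
two maps are mutually inverse are derived in~\cite[Section~3.3]{SPr23} from the
KKT conditions and the equivalence theorem of optimal design. Here they follow
from the lemma.

\begin{proposition}\label{prop:bijection}
If $A\Sigma K\neq0$, then all solutions of~\eqref{lasso} are nonzero, and
$\ww\mapsto X_{\ww}$ is a bijection from the optimal designs onto these
solutions, whose inverse sends a matrix to its profile. If $A\Sigma K=0$, then
$X=0$ is the only solution of~\eqref{lasso} and every design is optimal.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:main} and Lemma~\ref{lem:equality}, each optimal design
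$\ww$ is a profile of the solution $X_{\ww}$, and each profile $\ww$ of a
solution $X$ is optimal and satisfies $X=X_{\ww}$. This gives the bijection
whenever $0$ is not a solution.

Suppose that $0$ is a solution. The uniform design $\ww$ is one of its profiles,
so $X_{\ww}=0$, that is, $YA^T=0$. Now~\eqref{eq:K} gives $Y=K^T\Sigma$, whence
$A\Sigma K=0$.

Suppose finally that $A\Sigma K=0$. For every design we have
$K^T\Sigma M(\ww)=K^T$, so $Y=K^T\Sigma$ and $X_{\ww}=0$. Thus $0$ is the only
solution, and all designs are optimal because they are its profiles.
\end{proof}

\section{Conclusion}

The equivalence between Bayes $A_K$-optimal design and the squared group lasso
reduces to the two elementary estimates~\eqref{ineq1} and~\eqref{eq:main}. Each
turns a feasible point of one problem into a feasible point of the other without
increasing the objective. They prove the theorem of Sagnol and Pauwels in its
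full generality, and their equality cases give the refinements of Sagnol and
Pronzato.

\end{document}
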